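\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\gen}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title[Queues with coupled binomial catastrophes]
{Dimension-free stability conditions for queues with coupled binomial catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study $d$ parallel M/M/1 queues which, at the epochs of a Poisson process, all lose the same number of customers, this number being a binomial sample of the shortest queue. Shneer and Kapodistria introduced the model for $d=2$. We ask how unequal the net input rates may be before stability is lost, and we give explicit conditions for positive recurrence and for transience whose thresholds do not depend on $d$.

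For arbitrary rates there is a gap between the two conditions. We close it asymptotically in two regimes, uniformly in $d$ and for suitably bounded rates. When the overload is small, the boundary of the stability region is given by a product over the queues. When catastrophes are rare and the overload is bounded away from zero, it is given by a sum of one-queue quantities. The main tool is an entropy balance for the unknown stationary distribution.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask how many queues, and how much imbalance between them, a single stream of coupled catastrophes can keep stable. There are $d$ M/M/1 queues with arrival rates $\lambda_i$ and service rates $\mu_i$. Catastrophes occur at rate $\gamma$. If the shortest queue holds $m$ customers at the time of a catastrophe, one $\mathrm{Bin}(m,p)$ variable is drawn, and that many customers leave every queue. We call $a_i=\lambda_i-\mu_i$ the \emph{net input rates} and $a=\max_i a_i$ the \emph{overload}.

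The single queue with binomial catastrophes is studied in \cite{Kap}. It is stable for all parameters, and we write $\pi^{(i)}$ for the stationary distribution of queue $i$ when it is alone with the catastrophes. In \cite[Section 3.1]{SK}, Shneer and Kapodistria introduce the model with two queues and obtain the sufficient stability condition
\begin{equation}\label{eq:two}
a_1-a_2<\mu_2\pi^{(2)}(0),\qquad a_2-a_1<\mu_1\pi^{(1)}(0).
\end{equation}
They point out that it always holds if $a_1=a_2$. It is thus the imbalance, rather than the load, that causes instability. With many queues, a single empty queue blocks all removals, so one expects the tolerated imbalance to shrink as $d$ grows.

General methods for monotone systems give exact but implicit stability criteria. In \cite{BF}, the criterion involves a constant supplied by the subadditive ergodic theorem. In \cite{BJL}, where queues are coupled through their service rates, it involves the stationary distributions of smaller subsystems. Our model has a criterion of this kind too (Lemma \ref{lem:rate}), but evaluating it requires the stationary behaviour of up to $d-1$ coupled queues. Explicit bounds for networks with batch removals are obtained in \cite{MT} by modifying the network until it has a product form. Simultaneous departures also define the assembly-like queues of \cite{Har} and the matching queues of \cite{SW,Xie}, in which the buffers have no servers of their own. We know of no explicit description of the stability region of the present model for $d\ge3$.

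Our contribution consists of three results, each uniform in $d$. They concern the case $a>0$, as the system is stable otherwise. First, for all values of the parameters, the system is transient if
\[
\prod_{i=1}^d\frac{(\lambda_i-a)^+}{\mu_i}<\frac{a}{\gamma p+4a},
\]
and it is positive recurrent if the same product exceeds an explicit constant, smaller than $1$, which depends only on $\max_i\lambda_i/\gamma$ and $p$. Second, if the $\lambda_i$ and $\mu_i$ are bounded away from $0$ and $\infty$ and $\gamma$ is bounded, then positive recurrence gives way to transience at
\begin{equation}\label{eq:productlaw}
\prod_{i=1}^d\frac{(\lambda_i-a)^+}{\mu_i}=(1+o(1))\,\frac{a}{\gamma p}
\qquad\text{as } \frac{a}{\gamma p}\to0 .
\end{equation}
Third, if the rates are bounded, $p$ is fixed and $a$ is bounded away from $0$, then this happens at
\begin{equation}\label{eq:sumlaw}
\sum_{i=1}^d\frac{a-a_i}{\mu_i\pi^{(i)}(0)}=1+o(1)\qquad\text{as }\gamma\to0 .
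\end{equation}
Informally, \eqref{eq:productlaw} says that the queues empty independently of one another, whereas \eqref{eq:sumlaw} says that they take long turns at being the only short queue. Formula \eqref{eq:sumlaw} is the many-queue counterpart of \eqref{eq:two}.

The transience condition comes from an entropy balance. The queues may be viewed as random walks reflected from a wall, which a catastrophe advances into the empty space next to it. This resembles the information engine of \cite{GPFRR} and the ratchet of \cite{WBE}, and our inequality is in the spirit of the second law for systems with feedback, see \cite{PHS}. For \eqref{eq:sumlaw} we also borrow the idea of bounding a Dirichlet form by entropy production from the theory of hydrodynamic limits \cite{GPV}.

Section \ref{sec:model} describes the model and the implicit criterion. The three results are stated and proved in Sections \ref{sec:all}, \ref{sec:small} and \ref{sec:rare}, and Section \ref{sec:identical} applies the first two to a large number of identical queues. Section \ref{sec:gen} extends the transience condition to arbitrary removal rules and lists what is left open.

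\subsection{Notation}
We write $\Z_+$ for the non-negative integers, $e_i$ for the unit vectors, $\one=(1,\dots,1)$, and $m(n)=\min_i n_i$ for $n\in\Z_+^d$. We put $q=1-p$, $\bar\lambda=\max_i\lambda_i$, $0^0=1$,
\[
b(m,k)=\binom mk p^kq^{m-k}
\qquad\text{and}\qquad
\chi(u)=\prod_{k\ge0}\Big(1+\frac{q^ku}{\gamma}\Big),\quad u\ge0,
\]
with $b(m,k)=0$ for $k>m$. Assumptions carry the letter `s' in the regime of small overload and `r' in that of rare catastrophes. A constant $C$ may change from line to line, but it never depends on $d$.

\section{Assumptions and main results}

\subsection{The model and its removal rate}\label{sec:model}

Throughout, $d\ge1$, $\lambda_i,\mu_i,\gamma>0$ and $0<p\le1$. The queue lengths form an irreducible Markov process $\{Q(t)\}_{t\ge0}$ on $\Z_+^d$ with generator
\begin{align*}
\gen f(n)={}&\sum_i\lambda_i\big(f(n+e_i)-f(n)\big)
+\sum_{i:\,n_i>0}\mu_i\big(f(n-e_i)-f(n)\big)\\
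&+\gamma\sum_{k=1}^{m(n)} b(m(n),k)\big(f(n-k\one)-f(n)\big).
\end{align*}
If it is positive recurrent, $Q$ denotes a vector with the stationary distribution $\pi$, and
\[
M=m(Q),\qquad r_i=\Prob(Q_i>0),\qquad \eps_i=1-r_i,\qquad I=\sum_i\eps_i .
\]
Since the total jump rate is bounded, $\E|f(Q)|<\infty$ implies $\E\gen f(Q)=0$, and the corresponding sum over states and transitions converges absolutely.

We construct the process from independent Poisson processes of arrivals $A_i$, of potential services $D_i$ and of catastrophes, and we put $X_i=A_i-D_i$. Each catastrophe carries its own independent Bernoulli$(p)$ variables $\xi_1,\xi_2,\dots$ and removes $\xi_1+\dots+\xi_{m(n)}$ customers from every queue if it finds the state $n$. Let $R_n(t)$ be the number removed from each queue by time $t$ when $Q(0)=n$. The following lemma is preparatory, and its proof follows the monotonicity approach of \cite{BF,BJL}.

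\begin{lemma}\label{lem:rate}
There is a constant $\theta>0$, the \emph{removal rate}, such that $R_0(t)/t\to\theta$ almost surely and in mean.
\begin{itemize}
\item[(a)] The process is transient if $\theta<a$. It is positive recurrent if and only if $\theta>a$, and then $\pi$ has finite means and
\begin{equation}\label{eq:flow}
\theta=\gamma p\,\E M=\lambda_i-\mu_ir_i=a_i+\mu_i\eps_i\qquad\text{for all } i .
\end{equation}
\item[(b)] Deleting a queue from the system does not decrease $\theta$. If $a_j\ge\theta$, then $d\ge2$ and deleting queue $j$ leaves $\theta$ unchanged.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R$ be the number removed so far and $W_i=Q_i+R$. The three types of event act as
\[
W_i\mapsto W_i+1,\qquad W_i\mapsto\max\{W_i-1,R\},\qquad
R\mapsto R+\sum_{k\le\min_iW_i-R}\xi_k .
\]
Each map is non-decreasing in $(R,W)$, so $R_n(t)$ is non-decreasing in $n$. This remains true if some, but not all, of the $n_i$ are infinite, which amounts to deleting those queues.

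Let $R(s,t)$ be the number removed during $(s,t]$ from a system started empty at time $s$. This array is stationary and ergodic, it is superadditive by monotonicity, and $0\le R(0,t)\le A_1(t)$. Under these conditions Kingman's theorem \cite{Kin} gives the convergence of $R(0,t)/t$ to a constant $\theta$, almost surely and in mean. Monotonicity also gives the first claim in (b).

If $\theta<a_i$ and $Q(0)=0$, then $Q_i(t)\ge X_i(t)-R_0(t)\to\infty$, so the process is transient. If $\theta>a$, choose $T$ with $\E R_0(T)>aT$. Distinguishing whether or not queue $i$ is ever empty during $[0,T]$, we have, for $Q(0)=n$,
\[
Q_i(T)\le\max\{A_i(T),\ n_i+X_i(T)-R_0(T)\}.
\]
The variable $X_i(T)-R_0(T)$ has a negative mean and all exponential moments. Hence, for small $\beta>0$, the function $V(n)=\sum_ie^{\beta n_i}$ satisfies $\E V(Q(T))\le c_1V(n)+c_2$ with $c_1<1$ and $c_2<\infty$. Foster's criterion gives positive recurrence and $\E V(Q)<\infty$. Conversely, under positive recurrence the ergodic theorem gives $\theta=\lambda_i-\mu_ir_i>a_i$ for all $i$. The means are then finite, and $\E\gen f(Q)=0$ with $f(n)=n_i$ completes \eqref{eq:flow}.

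Now let $a_j\ge\theta$ and $Q(0)=0$. The number of unused potential services at queue $j$ is $U(t)=\sup_{s\le t}(R_0(s)-X_j(s))\le D_j(t)$, so $U(t)/t\to0$ almost surely and in mean. Fix $k$ and $T$. Whenever $Q_j(lT)\le k$, the conditional probability that $U$ increases during $(lT,(l+1)T]$ is bounded away from $0$. Therefore $N^{-1}\sum_{l<N}\Prob(Q_j(lT)>k)\to1$. By monotonicity,
\[
\E R_0(NT)\ge\sum_{l<N}\Prob(Q_j(lT)>k)\,\E R_{ke_j}(T),
\]
whence $\theta T\ge\E R_{ke_j}(T)$. Let $k\to\infty$. If $d=1$, the right-hand side tends to infinity, which is impossible. If $d\ge2$, then $R_{ke_j}(T)$ increases to the number removed from the initially empty system without queue $j$. Letting $T\to\infty$ proves (b). Repeated deletion leads to a positive recurrent system with the same $\theta$, so $\theta>0$ by \eqref{eq:flow}.
\end{proof}

By the lemma, the queues with $a_i<\theta$ form a non-empty positive recurrent system with removal rate $\theta$. We call it the \emph{core}. Our conditions are expressed through the non-decreasing functions
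\[
\Phi(v)=\sum_{i:\,a_i<v}\log\frac{\mu_i}{(\lambda_i-v)^+}\in[0,\infty],
\qquad
\Psi(v)=\sum_{i:\,a_i<v}\frac{v-a_i}{\mu_i\pi^{(i)}(0)} .
\]
The product in \eqref{eq:productlaw} is $e^{-\Phi(a)}$, and the sum in \eqref{eq:sumlaw} is $\Psi(a)$. The values $\Phi(\theta)$ and $\Psi(\theta)$ involve only the core. When estimating them, we therefore replace the system by its core, and \eqref{eq:flow} gives
\begin{equation}\label{eq:core}
\Phi(\theta)=\sum_i\log\frac1{r_i},\qquad
\Psi(\theta)=\sum_i\frac{\eps_i}{\pi^{(i)}(0)} .
\end{equation}

\begin{remark}\rm
For $d=2$, Lemma \ref{lem:rate} shows that \eqref{eq:two}, which reads $\Psi(a)<1$, is necessary and sufficient for positive recurrence. We do not use the general criterion \cite[Theorem 2]{SK} on which the original derivation is based, as it needs a further hypothesis near the boundary. For instance, let the level be an M/M/1 queue with arrival rate $1$ and service rate $4$, and let the phase be a queue with arrival rate $1$ which is served at rate $2$ only while the level is positive. The assumptions of that theorem hold, but the phase has long-run service capacity $1/2$ and tends to infinity.
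\end{remark}

\subsection{Arbitrary rates}\label{sec:all}

Our first result needs no assumptions on the parameters.

\begin{theorem}\label{thm:all}
The mean number $I$ of empty queues in the core satisfies
\begin{equation}\label{eq:all}
\frac1{\chi(\bar\lambda)}\le I\le\Phi(\theta)\le\log\Big(4+\frac{\gamma p}{\theta}\Big).
\end{equation}
The process is positive recurrent if $\Phi(a)<1/\chi(\bar\lambda)$. It is transient if $a>0$ and $\Phi(a)>\log(4+\gamma p/a)$.
\end{theorem}

The last inequality in \eqref{eq:all} may be written as
\[
\prod_i\Prob(Q_i>0)\ge\frac{\E M}{1+4\,\E M}.
\]
It limits the positive dependence that simultaneous removals can create, however many queues there are.

\begin{proof}
The shortest queue length increases only by $1$, at rate at most $\bar\lambda$, and a catastrophe replaces it by a $\mathrm{Bin}(M,q)$ variable. Stationarity therefore gives, for $0<u\le1$,
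\[
(\gamma+\bar\lambda u)\,\E(1-u)^M\ge\gamma\,\E(1-qu)^M .
\]
Iterating from $u=1$, we get $\Prob(M=0)\ge1/\chi(\bar\lambda)$. Moreover, $\Prob(M=0)\le I\le\Phi(\theta)$ by \eqref{eq:core}.

As $\pi$ has finite means, it has finite entropy, and so
\begin{equation}\label{eq:entropy}
\E\,(\gen\log\pi)(Q)=0 .
\end{equation}
We bound the term of \eqref{eq:entropy} belonging to a transition $n\to n'$ by means of
\[
\pi(n)\log\frac{\pi(n')}{\pi(n)}\le c\,\pi(n')-(1+\log c)\,\pi(n),\qquad c>0,
\]
where $c$ depends on the type of the transition. For arrivals at queue $i$ take $c=1/r_i$. As $\sum_n\pi(n+e_i)=r_i$, they contribute at most $\lambda_i\log r_i$. For services at queue $i$ take $c=r_i$. They contribute at most $-\mu_ir_i\log r_i$. By \eqref{eq:flow}, all these bounds add up to $-\theta\Phi(\theta)$.

For catastrophes of size $k\ge1$ take $c=z^k/e$, where $0<z<1$. Since $\gamma\sum_kk\,\E b(M,k)=\theta$, we arrive at
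\[
\theta\Phi(\theta)\le\theta\log\frac1z+\frac\gamma e\,\E\sum_{k\ge1}b(M+k,k)z^k .
\]
The negative binomial series and $q\le1-pz$ give
\[
\sum_{k\ge1}b(m+k,k)z^k=\frac{q^m}{(1-pz)^{m+1}}\big(1-(1-pz)^{m+1}\big)\le\frac{(m+1)pz}{1-z}.
\]
With $x=\E M=\theta/(\gamma p)$, it follows that
\[
\Phi(\theta)\le\log\frac1z+\frac{1+x}{ex}\cdot\frac z{1-z}.
\]
The choice $1/z=1+(1+x)/(ex)$ yields $\Phi(\theta)\le\log(e+1+1/x)$, which proves \eqref{eq:all}.

If $\Phi(a)<1/\chi(\bar\lambda)$, then $\Phi(a)<\Phi(\theta)$, so $a<\theta$. If $0<a\le\theta$, then $\Phi(a)\le\Phi(\theta)\le\log(4+\gamma p/a)$. Both conditions now follow from Lemma \ref{lem:rate}(a).
\end{proof}

\subsection{Small overload}\label{sec:small}

In this section, we show that the transience condition of Theorem \ref{thm:all} is asymptotically exact as $a/(\gamma p)\to0$. Fix $K\ge1$.

\begin{description}
\item[Assumption 1s (comparable rates)] $1/K\le\lambda_i,\mu_i\le K$ for all $i$.
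\item[Assumption 2s (bounded catastrophe rate)] $\gamma\le K$.
\end{description}

Neither $d$ nor $p$ is restricted. Put $\ell(v)=\log(\gamma p/v)$ for $v>0$.

\begin{theorem}\label{thm:small}
There are $C,\ell_0>0$, depending only on $K$, such that under Assumptions 1s and 2s
\begin{equation}\label{eq:small}
|\Phi(\theta)-\ell(\theta)|\le C/\ell(\theta)\qquad\text{whenever }\ell(\theta)\ge\ell_0 .
\end{equation}
If $a>0$ and $\ell(a)\ge\ell_0$, the process is positive recurrent when $\Phi(a)<\ell(a)-C/\ell(a)$ and transient when $\Phi(a)>\ell(a)+C/\ell(a)$.
\end{theorem}

The idea is to switch the catastrophes off for a while. The queues then become conditionally independent, and Jensen's inequality bounds from below the probability that none is empty. This event is about as rare as a removal, so the error made by switching off has to be estimated conditionally on it.

\begin{proof}
Since $\log(4+e^\ell)\le\ell+4/\ell$ for $\ell>0$, Theorem \ref{thm:all} gives the upper bound on $\Phi(\theta)$ and the claim on transience. For the lower bound, write $\ell=\ell(\theta)$ and $\Phi=\Phi(\theta)$. We may assume that $\ell$ is large and that $\Phi\le\ell$. Then $\E M=e^{-\ell}$, $\theta\le Ke^{-\ell}$ and $r_i=(\lambda_i-\theta)/\mu_i\ge1/(2K^2)$.

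Let $\{Q(t)\}$ be stationary and $T=\ell^4$. Let $Y_i$ be the M/M/1 queue without catastrophes that is driven by $A_i$ and $D_i$ and starts from $Q_i(0)$, so that $Y_i(t)\ge Q_i(t)$. Write $\Prob^0$ for the conditional probability given $Q(0)$, and put
\[
u_i(t)=\Prob^0(Y_i(t)=0),\qquad H_t=\{\min_iY_i(t)>0\},\qquad
h_t=\Prob^0(H_t)=\prod_i(1-u_i(t)).
\]

\emph{Step 1: the queues without catastrophes.} We show that
\begin{equation}\label{eq:logh}
\E\log(1/h_T)\le\Phi+C/\ell .
\end{equation}
Let $w_i(t)$ be the value of $u_i(t)$ when $Q_i(0)=0$. By stochastic monotonicity, $w_i$ is non-increasing and $u_i\le w_i$. Counting unused services and applying Doob's inequality, we get
\[
\mu_iTu_i(T)\le\mu_i\int_0^Tw_i(t)\,dt=\E\sup_{t\le T}(-X_i(t))\le(-a_i)^+T+2\sqrt{2KT}.
\]
As $(-a_i)^+\le\theta-a_i=\mu_i\eps_i$, this gives $u_i(T)\le\eps_i+C/\ell^2$. The function $g(u)=-u^{-1}\log(1-u)$ is increasing, at least $1$, and Lipschitz on $[0,1-1/(4K^2)]$. Hence
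\[
-\log(1-u_i(T))\le(1+C/\ell^2)\,g(\eps_i)\,u_i(T).
\]
Now $\E u_i(T)\le\Prob(Q_i(T)=0)=\eps_i$ and $\sum_i\eps_ig(\eps_i)=\Phi\le\ell$, so \eqref{eq:logh} follows.

\emph{Step 2: the effect of the catastrophes.} The processes $Q$ and $Y$ agree until the first catastrophe epoch $s$ at which $H_s$ occurs. The catastrophes are independent of $Y$, so
\begin{equation}\label{eq:union}
\Prob^0\big(m(Q(T))>0\big)\ge h_T-\gamma\int_0^T\Prob^0(H_s\cap H_T)\,ds .
\end{equation}
The queue $Y_i$ is non-empty at the end of any interval containing an arrival and no potential service. Thus there is $c\in(0,1)$, depending only on $K$, such that
\[
\Prob(Y_i(T)>0\mid Y_i(s)=0)\ge\kappa_s:=c\min\{T-s,1\}.
\]
For $s<T$ and $u=u_i(s)$, Bayes' formula and the inequality $(1-u)^{1-\kappa_s}\le1-(1-\kappa_s)u$ give
\[
\Prob^0(Y_i(s)>0\mid Y_i(T)>0)\le\frac{1-u}{1-u+\kappa_su}\le(1-u)^{\kappa_s}.
\]
Multiplying over $i$, we obtain
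\begin{equation}\label{eq:cond}
\Prob^0(H_s\mid H_T)\le h_s^{\kappa_s}\le e^{-\kappa_s\ell/2}+\ind\{h_s>e^{-\ell/2}\}.
\end{equation}
The integral of the first term over $[0,T]$ is at most $2/(c\ell)+Te^{-c\ell/2}\le C/\ell$.

For the second term, note that $Q(s)=Y(s)$ unless a customer has been removed by time $s$, which has probability at most $\theta s$. Hence $\E h_s\le\Prob(M>0)+\theta s\le(1+KT)e^{-\ell}$. By two applications of Markov's inequality, the event
\[
\Gamma=\Big\{\int_0^T\ind\{h_s>e^{-\ell/2}\}\,ds\le1/\ell\Big\}
\]
has probability at least $1-\ell T(1+KT)e^{-\ell/2}\ge1-\ell^{-2}$. It is determined by $Q(0)$, and on it \eqref{eq:union} and \eqref{eq:cond} give $\Prob^0(m(Q(T))>0)\ge(1-C/\ell)h_T$.

\emph{Step 3: conclusion.} By Jensen's inequality, $h_T\le1$ and \eqref{eq:logh},
\begin{align*}
e^{-\ell}\ge\Prob(M>0)&\ge(1-C/\ell)\,\Prob(\Gamma)\,\E(h_T\mid\Gamma)\\
&\ge(1-C/\ell)\,\Prob(\Gamma)\exp\Big(-\frac{\Phi+C/\ell}{\Prob(\Gamma)}\Big).
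\end{align*}
Taking logarithms and using $\Phi\le\ell$, we get $\Phi\ge\ell-C/\ell$, which proves \eqref{eq:small}. Finally, if $\ell(a)\ge\ell_0$ and the process is not positive recurrent, then $\theta\le a$, and so
\[
\Phi(a)\ge\Phi(\theta)\ge\ell(\theta)-C/\ell(\theta)\ge\ell(a)-C/\ell(a).\qedhere
\]
\end{proof}

\subsection{Rare catastrophes}\label{sec:rare}

We turn to the opposite regime, in which $a/(\gamma p)$ is large. Again fix $K\ge1$.

\begin{description}
\item[Assumption 1r (bounded rates)] $\lambda_i,\mu_i\le K$ for all $i$.
\item[Assumption 2r (non-vanishing overload)] $a\ge1/K$.
\end{description}

\begin{theorem}\label{thm:rare}
There are $C,\gamma_0>0$, depending only on $K$ and $p$, such that under Assumptions 1r and 2r and for $\gamma\le\gamma_0$, the process is positive recurrent when $\Psi(a)<1-C\sqrt\gamma$ and transient when $\Psi(a)>1+C\sqrt\gamma$.
\end{theorem}

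The proof needs the fact that, if queues are seldom empty, then the shortest queue is usually far below all the others. We obtain it from a second entropy balance, this time for the differences between the queue lengths.

\begin{lemma}\label{lem:gap}
Suppose that the process is positive recurrent, and that $\lambda_i\ge1/K$ and $\mu_i\le K$ for all $i$. Then, for $0<u\le1$ and with $C$ depending only on $K$,
\[
\E\sum_i(1-u)^{Q_i-M}\le1+C\,\frac{\sqrt I+I}{u^2}.
\]
\end{lemma}

\begin{proof}
We may assume $d\ge2$. Let $\bar\pi$ be the distribution of the class of $Q$ in $\Z^d/\Z\one$, regarded also as a function on $\Z^d$. It is positive, and $\pi\le\bar\pi\le1$ on $\Z_+^d$, so $\E(\gen\log\bar\pi)(Q)=0$. Catastrophes contribute nothing to this expectation. Services at queue $i$ contribute at most $\mu_i(1-r_i)$, because $\log y\le y-1$ and $\E[\bar\pi(Q-e_i)/\bar\pi(Q)]=1$. Since $\log y\le2(\sqrt y-1)$, arrivals at queue $i$ contribute at most $-\lambda_i\Delta_i$, where
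\[
\Delta_i=\sum_{n\in\Z^d/\Z\one}\Big(\sqrt{\bar\pi(n+e_i)}-\sqrt{\bar\pi(n)}\Big)^2 .
\]
Therefore $\sum_i\Delta_i\le K^2I$.

For $j\in\Z$, let $\rho(j)=\sum_i\Prob(Q_i-\min_{l\ne i}Q_l=j)$. Consider the pairs $(i,n)$, with $n$ a class, for which $n_i-\min_{l\ne i}n_l=j$. Over these pairs, $\bar\pi(n)$ sums to $\rho(j)$ and $\bar\pi(n+e_i)$ sums to $\rho(j+1)$. The triangle inequality for the Euclidean norm now gives
\[
\sum_{j\in\Z}\big(\sqrt{\rho(j+1)}-\sqrt{\rho(j)}\big)^2\le\sum_i\Delta_i\le K^2I .
\]
At most one queue is strictly shorter than all the others, so $\sum_{j<0}\rho(j)\le1$. With $N=\lceil I^{-1/2}\rceil$, some $j_0\in\{-N,\dots,-1\}$ thus has $\rho(j_0)\le1/N$. By the Cauchy--Schwarz inequality, for $j\ge0$,
\[
\rho(j)\le2/N+2(N+j)K^2I\le C(1+j)(\sqrt I+I).
\]
In $\sum_i(1-u)^{Q_i-M}$, one chosen shortest queue contributes $1$, and every other queue has $Q_i-M=Q_i-\min_{l\ne i}Q_l\ge0$. The expectation is therefore at most $1+\sum_{j\ge0}\rho(j)(1-u)^j$, and the claim follows.
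\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rare}]
Constants may depend on $K$ and $p$, and $\gamma$ is small. In Steps 1--3 we consider a positive recurrent system satisfying Assumption 1r and $\theta\ge1/K$, and we prove that
\begin{equation}\label{eq:rare}
|\Psi(\theta)-1|\le C\sqrt\gamma .
\end{equation}
By Lemma \ref{lem:rate}(b), each of its queues satisfies the same hypotheses in isolation. Lemma \ref{lem:gap} applies because $\lambda_i\ge\theta$. Also $I\le\log(4+K\gamma)\le2$ by Theorem \ref{thm:all}, so the bound in that lemma is at most $1+C\sqrt I/u^2$.

\emph{Step 1: generating functions.} Let $F_i(u)=\E(1-u)^{Q_i}$. In the state $n$, a catastrophe turns $(1-u)^{n_i}$ into a variable with mean $(1-u)^{n_i-m(n)}(1-qu)^{m(n)}$. Stationarity gives, for $0<u<1$,
\begin{equation}\label{eq:gf}
F_i(qu)=B_i(u)F_i(u)+\frac{\mu_iu}{\gamma(1-u)}\,\eps_i+\delta_i(u),
\end{equation}
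where
\[
B_i(u)=1+\frac u\gamma\Big(\lambda_i-\frac{\mu_i}{1-u}\Big),\qquad
\delta_i(u)=F_i(qu)-\E\big[(1-u)^{Q_i-M}(1-qu)^M\big].
\]
Note that
\begin{equation}\label{eq:delta}
0\le\delta_i(u)\le\E\big[(1-qu)^{Q_i};\,Q_i>M\big],
\end{equation}
so that $\delta_i=0$ for an isolated queue.

The concave function $B_i$ has a unique zero $z_i\in(0,1)$ and is positive on $[0,z_i)$. Putting $u=z_i$ in \eqref{eq:gf}, we find
\[
\mu_i\eps_i\le\frac{\gamma(1-z_i)}{z_i}=\lambda_iz_i-a_i=\frac{\mu_i\gamma}{\gamma+\lambda_iz_i}.
\]
By \eqref{eq:flow}, this implies $\lambda_iz_i\ge\theta\ge1/K$. The same computation applies to the isolated queue, and hence
\begin{equation}\label{eq:basic}
z_i\ge K^{-2},\qquad \max\{\eps_i,\pi^{(i)}(0)\}\le K\gamma,\qquad a_i=\theta-\mu_i\eps_i\ge\frac1{2K}.
\end{equation}

If $p=1$, comparing \eqref{eq:gf} at $u=z_i$ with its version for the isolated queue gives $\eps_i/\pi^{(i)}(0)=\E(1-z_i)^{Q_i-M}$. Thus $1\le\Psi(\theta)\le1+C\sqrt I\le C$ by Lemma \ref{lem:gap}. Then $I\le K\gamma\Psi(\theta)\le C\gamma$, and \eqref{eq:rare} follows. In Steps 2 and 3 we assume $p<1$.

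\emph{Step 2: the queues other than the shortest.} Put $u_*=1/(8K^2)$ and $c=1/(4K)$. For $0<u\le u_*$, we have $\lambda_i-\mu_i/(1-u)\ge c$ by \eqref{eq:basic}. Hence the functions $f_u(n)=(1-u)^{n_i}$ satisfy
\begin{equation}\label{eq:drift}
\gen f_u\le\gamma f_{qu}-(\gamma+cu)f_u .
\end{equation}
Inequality \eqref{eq:drift} also holds for $f_u(n)=\min_l\sum_{i\ne l}(1-u)^{n_i}$. Indeed, at a given $n$ the minimum is attained by the same $l$, a shortest queue, for every $u$, and keeping this $l$ after a jump can only overestimate $f_u$. Let
\[
G(u)=\E\min_l\sum_{i\ne l}(1-u)^{Q_i}.
\]
Taking expectations in \eqref{eq:drift} and using $\chi(cu)=(1+cu/\gamma)\chi(cqu)$, we obtain
\begin{equation}\label{eq:iterate}
\chi(cu)G(u)\le\chi(cqu)G(qu),\qquad 0<u\le u_* ,
\end{equation}
and likewise with $F_i$ in place of $G$. Iterating the latter inequality for the isolated queue gives
\begin{equation}\label{eq:tiny}
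\pi^{(i)}(0)\le1/\chi(cu_*)\le C_s\gamma^s\qquad\text{for every integer } s\ge1,
\end{equation}
where we kept only the first $s$ factors of $\chi$.

Define the integer $N$ by $q\gamma^2<q^N\le\gamma^2$, so that $1\le N\le C/\gamma$. Lemma \ref{lem:gap} gives $G(u_*q^N)\le C\gamma^{-4}\sqrt I$, and $\chi(cu_*q^N)\le e^{\gamma/p}$. By \eqref{eq:iterate},
\[
\chi(cu_*q^k)\,G(u_*q^k)\le C\gamma^{-4}\sqrt I,\qquad 0\le k\le N.
\]
Fix an integer $J$ with $Kq^J\le cu_*$. Then $\chi(Kq^k)\le(1+K/\gamma)^J\chi(cu_*q^k)$, and so
\begin{equation}\label{eq:eta}
\eta:=\sum_{k=1}^N\chi(Kq^k)\,G(u_*q^k)\le C\gamma^{-J-5}\sqrt I .
\end{equation}

\emph{Step 3: comparison with the isolated queues.} Apply \eqref{eq:gf} successively at $u=q^kz_i$, $k=0,\dots,N-1$. Since $B_i(z_i)=0$, the result is
\begin{equation}\label{eq:unrolled}
F_i(q^Nz_i)=\alpha_i\eps_i+\sum_{k=0}^{N-1}\delta_i(q^kz_i)\prod_{j=k+1}^{N-1}B_i(q^jz_i),
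\end{equation}
where $\alpha_i$ depends only on $\lambda_i,\mu_i,\gamma$ and $p$. For the isolated queue the sum vanishes, and the mean queue length is at most $K/(\gamma p)$ by \eqref{eq:flow}. As $(1-u)^n\ge1-nu$, this shows that
\begin{equation}\label{eq:alpha}
1-K\gamma/p\le\alpha_i\pi^{(i)}(0)\le1 .
\end{equation}

Now sum \eqref{eq:unrolled} over $i$ in the coupled system. Separating a shortest queue, and using $u_*\le z_i\le1$ and $\E M\le K/(\gamma p)$, we get
\[
1-K\gamma/p\le\E(1-q^N)^M\le\sum_iF_i(q^Nz_i)\le1+G(u_*q^N)\le1+\eta .
\]
The product in \eqref{eq:unrolled} lies between $0$ and $\chi(Kq^{k+1})$, and $\sum_i\delta_i(q^kz_i)\le G(u_*q^{k+1})$ by \eqref{eq:delta}. So the terms containing the $\delta_i$ add up to a number in $[0,\eta]$. Hence $|\sum_i\alpha_i\eps_i-1|\le K\gamma/p+\eta$, and \eqref{eq:core} and \eqref{eq:alpha} give
\begin{equation}\label{eq:almost}
|\Psi(\theta)-1|\le C(\gamma+\eta).
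\end{equation}
In particular $\Psi(\theta)\le C\gamma^{-J-5}$, by \eqref{eq:eta} and $I\le2$. Using \eqref{eq:tiny} with $s=3J+17$, we get
\[
I\le\Psi(\theta)\max_i\pi^{(i)}(0)\le C\gamma^{2J+12}.
\]
Thus $\eta\le C\gamma$ by \eqref{eq:eta}, and \eqref{eq:almost} implies \eqref{eq:rare}.

\emph{Step 4: conclusion.} Let Assumptions 1r and 2r hold. If $\theta\ge a$, then \eqref{eq:rare} applies to the core and $\Psi(a)\le\Psi(\theta)\le1+C\sqrt\gamma$. This proves the claim on transience.

If $\Psi(a)<1$, then each queue in isolation has removal rate $a_i+\mu_i\pi^{(i)}(0)>a\ge1/K$. So \eqref{eq:basic}, applied with $d=1$, gives $a_i\ge1/(2K)$ for all $i$. As the core is non-empty, $\theta>1/(2K)$. Now \eqref{eq:rare}, with $2K$ in place of $K$, gives $\Psi(\theta)\ge1-C\sqrt\gamma$. If $\Psi(a)$ is smaller than this bound, then $a<\theta$ and the process is positive recurrent.
\end{proof}

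\subsection{Application: many identical queues}\label{sec:identical}

Consider $d$ queues with the same rates $\lambda$ and $\mu$. Here $\Phi(a)=0$, so the system is positive recurrent for every $d$. Denote its removal rate by $\theta_d$. If we add one more queue, with net input rate $a'>\lambda-\mu$, then by Lemma \ref{lem:rate} the enlarged system is positive recurrent if and only if $a'<\theta_d$. Thus $\theta_d$ is the threshold for the net input rate of a newcomer, and its dependence on $d$ changes at $\lambda=\mu$.

\begin{theorem}\label{thm:identical}
Fix $\lambda,\mu,\gamma$ and $p$.
\begin{itemize}
\item[(a)] If $\lambda<\mu$, then $\theta_d\sim\gamma p\,(\lambda/\mu)^d$ as $d\to\infty$.
\item[(b)] If $\lambda=\mu$, then, as $d\to\infty$,
\[
\theta_d=\frac\mu d\Big(\log d-\log\log d+\log\frac{\gamma p}{\mu}+o(1)\Big).
\]
\item[(c)] If $\lambda>\mu$, then, for every $d$,
\[
\frac{\mu}{d\,\chi(\lambda)}\le\theta_d-(\lambda-\mu)\le\frac\mu d\log\Big(4+\frac{\gamma p}{\lambda-\mu}\Big).
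\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:flow}, $I=d(\theta_d-\lambda+\mu)/\mu$, so (c) follows from \eqref{eq:all}. If $\lambda\le\mu$, then \eqref{eq:all} gives $d\theta_d/\mu\le\log(4+\gamma p/\theta_d)$, whence $\theta_d=O(d^{-1}\log d)$. Therefore \eqref{eq:small} applies for large $d$ and yields
\[
\theta_d\sim\gamma p\,\big((\lambda-\theta_d)/\mu\big)^d .
\]
If $\lambda<\mu$, this forces $d\theta_d\to0$, and (a) follows. If $\lambda=\mu$, put $y=d\theta_d/\mu$. Since $d\theta_d^2\to0$, we have $ye^y\sim\gamma pd/\mu$, which gives (b).
\end{proof}

\section{Generalisations}\label{sec:gen}

\subsection{Other removal rules}

One may ask whether a better rule than binomial sampling could tolerate much more imbalance. Suppose that at each catastrophe a controller chooses any number between $0$ and the length of the shortest queue, using any information, and removes that many customers from every queue.

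\begin{theorem}
If $a>0$ and $\Phi(a)>\log(4+\gamma/a)$, then under every such rule and from every initial state, each queue with $a_i=a$ tends to infinity almost surely.
\end{theorem}

\begin{proof}
We use the coordinates $(R,W)$ from the proof of Lemma \ref{lem:rate}. Compare the controlled system with the system with $p=1$ started from $R=W_1=\dots=W_d=\max_iQ_i(0)$. The latter is an initially empty system shifted by a constant, and its catastrophes set $R$ equal to $\min_iW_i$, the largest admissible value. By induction over the events, it dominates the controlled system in all coordinates. Its removal rate is smaller than $a$, by the proof of Theorem \ref{thm:all}. Hence, in the controlled system, $Q_i(t)\ge X_i(t)-R(t)\to\infty$ whenever $a_i=a$.
\end{proof}

\subsection{Further questions}

For $d\ge3$, outside the regimes of Theorems \ref{thm:small} and \ref{thm:rare}, we do not have an explicit form of the boundary between the two conditions of Theorem \ref{thm:all}. In particular, we have not shown that $d(\theta_d-\lambda+\mu)$ converges when $\lambda>\mu$. When $\theta=a$ the process is not positive recurrent, but we have not decided between null recurrence and transience.

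\end{document}
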